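# Limits of stability in a spatial Pareto exchange economy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the optimal allocation in the spatial exchange economy of Bacon, Carlier and Nazaret depends on the endowments, for Cobb-Douglas utilities with decreasing returns and endowments lying between $1/M$ and $M$. The dependence is Lipschitz in $L^2$ for all continuous transport costs of the model. For two goods on a uniformly populated interval with cost $\lambda|x-y|^p/p$, it is Lipschitz in $L^q$ for every $M$ if and only if $p\geq 1$ or $q=2$. When $p<1$, the admissible values of $1/q$ are confined to a window around $1/2$ whose width is exactly of order $1/\log M$. For two goods on finite planar networks with a power cost and arbitrary populations, the best $L^1$ Hölder exponent that holds uniformly over networks tends to $1/2$ at the same rate.

**Keywords:** spatial exchange economy, optimal transport, $L^1$ contraction, concave costs, quantitative stability.

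**MS Classification:** 49Q22, 49K40, 91B72.

## 1 Introduction

Bacon, Carlier and Nazaret [1] model trade in several goods by maximizing aggregate utility minus one optimal transport cost per good. They prove that optimal quantities and supporting prices exist, and they compute them. The present article asks how far this existence theory can be made quantitative: in which norms does a small change of the endowments cause a comparably small change of the optimum? We work with the Cobb-Douglas utilities of their examples and with endowments between $1/M$ and $M$.

With one good, the problem is a step of the Jordan-Kinderlehrer-Otto scheme [6] for a general cost. Jacobs, Kim and Tong [5] showed that such steps are $L^1$ contractions for twisted costs and superlinear energies. Léger and Sylvestre [7] obtained the related comparison principle for continuous costs. For several goods on a finite network, continuous dependence of spatial price equilibria under monotonicity assumptions goes back to Dafermos and Nagurney [3]. One might therefore expect the $L^1$ estimate to survive, with a larger constant, when a second good is added.

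We show that this depends on the shape of the cost. Take the one-dimensional model of [1, section 5.2.1], which has two goods, Lebesgue measure on $[0,1]$ and the cost $\lambda|x-y|^p/p$. If $p\geq1$, the optimum is a Lipschitz function of the endowments in every $L^q$, $1\le q\le\infty$. If $p<1$, there are constants $k_1,k_2>0$ such that it is Lipschitz when $|1/q-1/2|\le k_1/\log M$, and is not Lipschitz when $|1/q-1/2|\ge k_2/\log M$ (Theorem 4.4). The simulations of [1] suggest, through the number of modes, that concave costs behave differently from convex ones. We do not study modes, but this theorem gives a rigorous distinction, with threshold exactly $p=1$.

The estimate near $q=2$ holds for any number of goods and any geography, and it implies Hölder continuity in $L^1$ with exponent $1/2$. No larger exponent is valid for all $M$ uniformly over geographies. This is already the case for two goods on finite planar networks with linear or quadratic cost (Theorem 4.5).

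The source of instability is simple. When two cities trade a good, its two prices differ by the transport cost, so they move by the same *absolute* amount. Demand, however, reacts to *relative* price changes. A disturbance is thus magnified when it passes from a city where the good is dear to one where it is cheap. There it affects the second good, which carries it to a third city and magnifies it again. A concave cost favours nested trade routes (see McCann [9]), and this lets arbitrarily long chains of this kind fit in an interval. Our estimate near $q=2$ is analogous to Meyers' theorem for elliptic equations [11]. The geometric progression of masses and amplitudes in our chains recalls Faraco's staircase laminates [4].

Section 2 fixes the setting. Section 3 contains the stability estimates, and section 4 the counterexamples and the two main theorems. Section 5 draws a consequence for stopping the entropic algorithm of [1].

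## 2 Assumptions and notations

Let $X$ be a compact metric space and $m$ a probability measure on $X$ with full support. There are $N$ goods, with continuous costs satisfying $0\le c_i\le L$ and $c_i(x,x)=0$. We write $\Pi(\mu,\nu)$ for the set of plans with marginals $\mu,\nu$, and $T_{c_i}$ for the optimal transport cost, which is $+\infty$ for unequal masses. The norm of $L^q(m)$ is $\|\cdot\|_q$. The utility is
$$U(\beta)=\prod_{i=1}^N\beta_i^{a_i},\qquad a_i>0,\qquad a:=\sum_i a_i<1 .$$
For $M\ge2$, let $\mathcal A_M$ be the set of $\alpha\in L^\infty(m)^N$ with $1/M\le\alpha_i\le M$ for all $i$. Given $\alpha\in\mathcal A_M$, the Pareto problem is
$$\sup_{\beta\in L^1_+(m)^N}\Big\{\int_XU(\beta)\,dm-\sum_iT_{c_i}(\alpha_im,\beta_im)\Big\}.\tag{2.1}$$
When $X$ is finite, we call $(X,m)$ a network. Written in total instead of per capita quantities, this is the weighted model of [1, section 5.2.2], with weights $m(x)^{1-a}$.

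Set $\theta_i=a_i/(1-a)$. For $z\in(0,\infty)^N$,
$$V(z):=\max_{\beta\geq 0}\{U(\beta)-z\cdot\beta\}=(1-a)\prod_i(a_i/z_i)^{\theta_i},$$
and $V=+\infty$ elsewhere. The maximum is attained only at the demand $D(z)=-\nabla V(z)$, whose components are $\theta_iV(z)/z_i$. The Hessian $H$ of $V$ is positive definite, and
$$(H(z)u)_i=\frac{\theta_iV(z)}{z_i}\,(\xi_i+\theta\cdot\xi),\qquad \xi_j:=u_j/z_j.\tag{2.2}$$

We use the following facts from [1, Propositions 3.1 and 3.4, Lemma 3.3 and section 4.1]. Problem (2.1) has a solution. There are continuous prices $\varphi_i$, positive a.e., and profits $\pi_i$ with
$$\pi_i(x)=\max_y\{\varphi_i(y)-c_i(x,y)\},\qquad \varphi_i(y)=\min_x\{\pi_i(x)+c_i(x,y)\},\tag{2.3}$$
such that every solution satisfies $\beta=D(\varphi)$ a.e. Moreover, there are plans $\gamma_i\in\Pi(\alpha_im,\beta_im)$ concentrated on
$$\Gamma_i:=\{(x,y):\ \pi_i(x)=\varphi_i(y)-c_i(x,y)\}.$$
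The second identity in (2.3) is obtained by a double $c_i$-transform, as in the proof of [1, Proposition 3.4]. In particular the solution is unique, and we denote it by $S(\alpha)$.

To identify solutions we use the gap $G(z,\beta):=V(z)+z\cdot\beta-U(\beta)\geq 0$, which vanishes only at $\beta=D(z)$. Since $U$ has a negative definite Hessian, $G(z,\beta)$ is comparable to $|\beta-D(z)|^2$ when $z$ and $\beta$ stay in compact subsets of $(0,\infty)^N$. We call $\psi\in C(X)^N$ *arbitrage-free* if $\psi_i(y)-\psi_i(x)\le c_i(x,y)$ for all $i,x,y$.

**Lemma 2.1.** *Let $\psi$ be positive and arbitrage-free, and let $\gamma_i\in\Pi(\alpha_im,b_im)$ for some $b\in L^1_+(m)^N$. Then*
$$\int G(\psi,S(\alpha))\,dm\le\int G(\psi,b)\,dm+\sum_i\int\big(c_i(x,y)-\psi_i(y)+\psi_i(x)\big)\,d\gamma_i .$$

*Proof.* The right-hand side equals
$$\int(V(\psi)+\psi\cdot\alpha)\,dm-\int U(b)\,dm+\sum_i\int c_i\,d\gamma_i.$$
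It is therefore smallest for $b=S(\alpha)$ with optimal plans. For that choice, discard the nonnegative sum over $i$ in the statement. □

## 3 Stability estimates

### 3.1 Comparing two economies

**Lemma 3.1.** *There is $C_0\geq 2$, depending only on $(a_i)$ and $L$, such that $\varphi_i$ and $\beta_i$ take values in $[M^{-C_0},M^{C_0}]$ whenever $\alpha\in\mathcal A_M$.*

*Proof.* We have $\varphi_i\beta_i=a_iU(\beta)$. Mass conservation and Jensen's inequality give
$$\frac{\min\varphi_i}{M}\le\int\varphi_i\beta_i\,dm\le U\Big(\int\beta\,dm\Big)\le M .$$
By (2.3), the oscillation of $\varphi_i$ is at most $L$, so $\varphi_i\le M^2+L$.

Let $t>\min\varphi_i$. The set $A=\{\varphi_i<t\}$ has positive measure. On $\Gamma_i$ we have $\varphi_i(y)\ge\pi_i(x)\ge\varphi_i(x)$, whence $\int_A\beta_i\,dm\le\int_A\alpha_i\,dm\le Mm(A)$. On the other hand, $\beta_i\ge\theta_iV(M^2+L,\dots,M^2+L)/t$ a.e. on $A$. This bounds $t$, and hence $\min\varphi_i$, from below by a fixed negative power of $M$. The bounds on $\beta=D(\varphi)$ follow. □

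In the rest of this section, $\alpha,\tilde\alpha\in\mathcal A_M$, and tildes mark the objects attached to $\tilde\alpha$. We set
$$u=\tilde\varphi-\varphi,\qquad v=\tilde\pi-\pi,\qquad f=|\tilde\alpha-\alpha| .$$
Then
$$\beta-\tilde\beta=\bar Hu,\qquad \bar H:=\int_0^1H(\varphi+tu)\,dt.\tag{3.1}$$
By Lemma 3.1, the eigenvalues of $\bar H$ lie between two positive constants depending only on $(a_i)$, $L$ and $M$.

The next lemma expresses the monotonicity of optimal transport that underlies [5] and [7].

**Lemma 3.2.** *For every nondecreasing $g:\mathbb R\to\mathbb R$, every $i$ and every $q\in[1,\infty)$,*
$$\int g(u_i)(\beta_i-\tilde\beta_i)\,dm\le\int g(v_i)(\alpha_i-\tilde\alpha_i)\,dm,\tag{3.2}$$
$$\int|v_i|^q\,dm\le M^{1+C_0}\int|u_i|^q\,dm.\tag{3.3}$$

*Proof.* By (2.3), $u_i(y)\le v_i(x)$ on $\Gamma_i$ and $u_i(y)\ge v_i(x)$ on $\tilde\Gamma_i$. Integrating against $\gamma_i$ and $\tilde\gamma_i$ gives
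$$\int g(u_i)\beta_i\,dm\le\int g(v_i)\alpha_i\,dm,\qquad \int g(u_i)\tilde\beta_i\,dm\ge\int g(v_i)\tilde\alpha_i\,dm .$$
Subtracting yields (3.2). For (3.3), take $g(t)=-(t_-)^q$ in the first inequality and $g(t)=(t_+)^q$ in the second, and use Lemma 3.1. □

For $N=1$, the choice $g=\operatorname{sign}$ recovers the contraction $\|\beta-\tilde\beta\|_1\le\|\alpha-\tilde\alpha\|_1$.

### 3.2 Arbitrary costs

**Proposition 3.3.** *There is $k_1>0$, depending only on $(a_i)$ and $L$, such that if $|1/q-1/2|\le k_1/\log M$, then*
$$\|S(\alpha)-S(\tilde\alpha)\|_q\le C\|\alpha-\tilde\alpha\|_q\qquad\text{for all }\alpha,\tilde\alpha\in\mathcal A_M .\tag{3.4}$$
*The constant $C$ depends only on $(a_i)$, $L$ and $M$.*

*Proof.* Let $g(t)=\operatorname{sign}(t)|t|^{q-1}$. By (2.2),
$$\sum_ig(u_i)(H(z)u)_i=V(z)\sum_iw_i\theta_i\,g(\xi_i)(\xi_i+\theta\cdot\xi),\qquad w_i=z_i^{q-2}.$$
Regard the last sum as a function of $(q,w,\xi)$. For $q=2$ and $w_i=1$, it equals $\sum_i\theta_i\xi_i^2+(\theta\cdot\xi)^2$, which is positive on the unit sphere. By compactness and homogeneity, there is $\eta\in(0,1/2)$, depending only on $\theta$, such that the sum is at least $\eta|\xi|^q$ whenever $|q-2|\le\eta$ and $|\log w_i|\le\eta$ for all $i$.

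Take $k_1=\eta/(8C_0)$. Then $|q-2|\le\eta/(C_0\log M)$, so both conditions hold for all $z\in[M^{-C_0},M^{C_0}]^N$. Summing (3.2) over $i$ and using (3.1), Hölder's inequality and (3.3), we obtain
$$\|u\|_q^q\le C\|v\|_q^{q-1}\|f\|_q\le C\|u\|_q^{q-1}\|f\|_q .$$
Since $|\beta-\tilde\beta|\le C|u|$, this proves (3.4). □

### 3.3 Convex costs on the interval

In this paragraph $X=[0,1]$, $m$ is Lebesgue measure, and $c_i(x,y)=h_i(y-x)$, where $h_i:\mathbb R\to\mathbb R_+$ is convex and $h_i(0)=0$. Constants depend only on $(a_i)$, $(h_i)$ and $M$. Convexity allows us to localize (3.2) to the connected components of a level set.

**Lemma 3.4.** *Let $A$ be a union of connected components of $\{\pm u_i>t\}$. There is a Borel set $B$ such that*
$$m(B)\le Cm(A)\qquad\text{and}\qquad\pm\int_A(\beta_i-\tilde\beta_i)\,dm\le\int_Bf\,dm .$$

*Proof.* Exchanging the two economies if necessary, we treat the sign $+$. Let $B$ be the $\sigma$-compact set of those $x$ for which $(x,y)\in\Gamma_i$ for some $y\in A$. Then $\int_A\beta_i\,dm\le\int_B\alpha_i\,dm$.

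Fix such a pair $(x,y)$. By (2.3), the function
$$F(y'):=\tilde\varphi_i(y')-h_i(y'-x)=\min_{x'}\{\tilde\pi_i(x')+h_i(y'-x')-h_i(y'-x)\}$$
is a minimum of monotone functions of $y'$, so it is quasi-concave. (This is a one-dimensional form of Loeper's maximum principle [8].) Hence $O=\{F>\pi_i(x)+t\}$ is an interval.

We have $F\le\pi_i(x)+u_i$, with equality at $y$. Thus $y\in O\subset\{u_i>t\}$, and consequently $O\subset A$. All maximizers of $F$ lie in $O$, so $\tilde\gamma_i$ sends $B$ into $A$. This gives $\int_B\tilde\alpha_i\,dm\le\int_A\tilde\beta_i\,dm$. Both claims follow, the first by Lemma 3.1. □

**Proposition 3.5.** *In this setting, if $N=2$, then (3.4) holds for every $M\ge2$ and every $q\in[1,\infty]$, with a constant independent of $q$.*

*Proof.* We may assume that $u\not\equiv0$.

*Step 1: local diagonal dominance.* By (2.3), the prices are uniformly Lipschitz, and hence so is $\bar H$. Given $y_0$, put $w_i=\bar H_{ii}(y_0)^{-1/2}$. For $\{i,j\}=\{1,2\}$, we have at $y_0$
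$$w_i\bar H_{ii}-w_j|\bar H_{12}|=\bar H_{ii}^{1/2}\Big(1-\frac{|\bar H_{12}|}{(\bar H_{11}\bar H_{22})^{1/2}}\Big),$$
which is bounded below by a positive constant. There is therefore an integer $\nu$, depending only on the data, such that every interval $I$ of length at most $2/\nu$ admits weights $w_1,w_2\in[1/C,C]$ with
$$w_i\bar H_{ii}-w_j|\bar H_{12}|\ge1/C\quad\text{on }I.\tag{3.5}$$
In each $[(k-1)/\nu,k/\nu]$, $1\le k\le\nu$, choose a point where $|u|\le\nu\|u\|_1$. These points cut $[0,1]$ into at most $\nu+1$ intervals of length at most $2/\nu$.

*Step 2: a tail estimate.* Let $I$ be one of these intervals, let $\zeta=\max_i|u_i|/w_i$, and let $t\ge\nu\|u\|_1/\min_iw_i$. The four sets $I\cap\{\pm u_i>tw_i\}$ contain no cut point, so Lemma 3.4 applies to each of them. Adding the resulting inequalities with weights $w_i$, we get
$$\int_I\sum_iw_i\operatorname{sign}(u_i)\mathbf 1_{\{|u_i|>tw_i\}}(\bar Hu)_i\,dm\le C\int_Bf\,dm$$
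for a set $B$ with $m(B)\le Cm(I\cap\{\zeta>t\})$.

Where both indicators equal one, the integrand is at least $\sum_i(w_i\bar H_{ii}-w_j|\bar H_{12}|)|u_i|$. Where only the $i$-th does, we have $w_i|u_j|\le w_j|u_i|$, so the integrand is at least $(w_i\bar H_{ii}-w_j|\bar H_{12}|)|u_i|$. In both cases it is at least $\zeta/C$, by (3.5). Hence, for every $\delta>0$,
$$\int_{I\cap\{\zeta>t\}}\zeta\,dm\le C\int_X(f-\delta t)_+\,dm+C\delta t\,m(I\cap\{\zeta>t\}).$$
For small $\delta$, the last term is absorbed by the left-hand side. We sum over $I$ and use that $\zeta$ is comparable to $|u|$. This gives constants $C_1,\delta>0$ such that
$$\int_{\{|u|>t\}}|u|\,dm\le C\int_X(f-\delta t)_+\,dm\qquad\text{for all }t\ge T:=C_1\|u\|_1.\tag{3.6}$$

*Step 3: the case $q=1$.* As is customary for elliptic equations with $L^1$ data [2], we test with a truncation. Take $g(t)=\max(-T,\min(t,T))$ in (3.2). Together with (3.6), this gives
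$$\int_{\{|u|\le T\}}|u|^2\,dm\le CT\|f\|_1+CT\int_{\{|u|>T\}}|u|\,dm\le CT\|f\|_1 .$$
By the Cauchy-Schwarz inequality and (3.6) again,
$$\|u\|_1\le C(\|u\|_1\|f\|_1)^{1/2}+C\|f\|_1.$$
Thus $\|u\|_1$ and $T$ are at most $C\|f\|_1$.

*Step 4: the other exponents.* Taking $t=\max(T,\|f\|_\infty/\delta)$ in (3.6) gives $\|u\|_\infty\le C\|f\|_\infty$. For $1<q<\infty$, multiply (3.6) by $(q-1)t^{q-2}$ and integrate over $t>T$ to obtain
$$\|u\|_q^q\le T^{q-1}\|u\|_1+C\delta^{1-q}\|f\|_q^q .$$
So $\|u\|_q\le C\|f\|_q$ uniformly in $q$, and we conclude by (3.1). □

## 4 Amplification of shocks and sharp exponents

From now on $N=2$ and $c_1(x,y)=c_2(x,y)=h(|x-y|)$, where $h(t)=\lambda t^p/p$ with $\lambda,p>0$. Constants denoted $C$ depend only on $a_1,a_2,\lambda,p$. Those denoted $C_M$ may also depend on $M$. Neither kind depends on the number of cities.

Put
$$d=h(1/2),\qquad\rho=M^{-1/(2+\theta_1+\theta_2)},\qquad Z=[\rho/4,\,4d+h(1)]^2 .$$
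For $\rho\le 1$, we have $1/C\le D_i\le C\rho^{-1-\theta_1-\theta_2}$ on $Z$. We assume $M\ge M_0$, where $M_0=M_0(a_1,a_2,\lambda,p)$ is large. In particular $\rho\le\min(1,d)$ and $D(Z)\subset[2/M,M/2]^2$.

### 4.1 A chain of cities

Consider cities $0,\dots,n$. Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. At city $k$, we call good $i(k)$ *incoming* and good $i(k+1)$ *outgoing*. These words refer to the passage of the shock, and not to the direction of the shipments. For $k<n$, *link $k$* joins cities $k$ and $k+1$ and carries good $i(k+1)$.

We first choose positions and prices so that trade breaks even on the links and loses money on every other route.

**Lemma 4.1.** *Let $\Omega=[0,1]^2$, or let $\Omega=[0,1]$ and $p<1$. There is $K$, independent of $n$, with the following property. For all $n\ge2$ and $e\in\{-1,1\}$, there are distinct interior points $x_0,\dots,x_n$ of $\Omega$ and price vectors $z^0,\dots,z^n$ such that:*

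1. *if $e=1$, the incoming prices lie in $[\rho/2,2\rho]$ and the outgoing prices in $[d,3d]$, and if $e=-1$ the two ranges are exchanged;*
2. *$z^k_{i(k+1)}-z^{k+1}_{i(k+1)}=e\,h(|x_k-x_{k+1}|)$ for $k<n$;*
3. *$|z_i^j-z_i^k|\le h(|x_j-x_k|)-n^{-K}$ for all other choices of a good $i$ and a pair of distinct cities $\{j,k\}$.*

*Proof.* Let $\eta=\eta_0/n$, where $\eta_0$ is small depending on $\rho,\lambda,p$. We give city $k$ the outgoing price $\rho+d/2+eg_k^+$ and the incoming price $\rho+d/2-eg_k^-$. The numbers $g_k^\pm$ defined below are $d/2+O(\eta_0)$, which gives property 1.

If $j$ and $k$ have opposite parity, the good that is outgoing at $j$ is incoming at $k$, and its price gap is $e(g_j^++g_k^-)$. This corresponds to a link exactly when $k=j+1$. If $j$ and $k$ have the same parity, the absolute gaps are $|g_j^\pm-g_k^\pm|$.

*On the line*, set $x_k=1/4-k\eta$ for even $k$ and $x_k=3/4+k\eta$ for odd $k$. Put
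$$\hat h(t)=h(1/2+t\eta),\qquad g_k^\pm=\tfrac12\hat h(2k\pm1).$$
For opposite parities, the cost is $\hat h(j+k)$. It equals $g_j^++g_k^-$ when $k=j+1$. Since $\hat h''\le-\eta^2/C$ on the relevant range, we have in general
$$\hat h(j+k)-g_j^+-g_k^-\ge\eta^2(j-k+1)^2/C .$$
For equal parities, the gap is at most $C|j-k|\eta$. This is at most half of the cost $h(|j-k|\eta)$, because $p<1$ and $|j-k|\eta\le\eta_0$.

*In the plane*, set $x_k=(1/4,1/4+k\eta)$ for even $k$ and $x_k=(3/4,1/4+k\eta)$ for odd $k$. Put
$$d'=h\big(\sqrt{1/4+\eta^2}\big),\quad\delta=\eta^{p+3},\quad g_k^+=d'/2-k\delta,\quad g_k^-=d'/2+(k-1)\delta .$$
For opposite parities, the absolute gap is $d'+(k-j-1)\delta$. It equals the cost when $k=j+1$, and is $2\delta$ below the cost when $k=j-1$. When $|j-k|\ge3$, it is at most $d'+\eta_0\eta^2$, while the cost is at least $d'+\eta^2/C$. For equal parities, the gap is at most $n\delta\le\eta_0\eta^p$, while the cost is at least $h(2\eta)$.

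In both constructions, every margin in property 3 is at least $\eta^{p+3}/C$. This exceeds $n^{-K}$ for a suitable $K$. □

Next we choose the populations so that a shock at city $0$ travels along the whole chain.

**Lemma 4.2.** *There is $\kappa\in(0,1)$, depending only on $a_1,a_2$, such that every chain of Lemma 4.1 admits masses $m_k>0$ with sum one, and numbers $s_0=1,s_1,\dots,s_n$, satisfying*
$$|s_{k+1}/s_k|^{e}\ge\frac1{C\rho},\qquad m_ns_n^2\ge\frac{\kappa^nm_0}{C_M},\qquad\sum_km_ks_k^2\le C_Mm_0.\tag{4.1}$$
*If $e=-1$, then also $m_n\ge1/C_M$.*

*Moreover, whenever $0<\tau\le n^{-K}/(C_M\max_k|s_k|)$, there are $\alpha^0,\alpha^1\in\mathcal A_M$ on the network $m=\sum_km_k\delta_{x_k}$ with*
$$|\alpha^1-\alpha^0|(x_k)\le C_M\big(\tau\mathbf 1_{\{k=0\}}+\tau^2s_k^2\big),\qquad|S(\alpha^1)-S(\alpha^0)|(x_n)\ge\frac{\tau|s_n|}{C_M}.\tag{4.2}$$

*Proof. Step 1: amplitudes and masses.* Let $P_k$ and $Q_k$ be the incoming and outgoing prices at city $k$. Write $\vartheta_k=\theta_{i(k)}$ and $V_k=V(z^k)$, so that $1/C_M\le V_k\le C_M$. Fix $r>0$ such that $r(1+\theta_j)\le\theta_i/2$ and $r\theta_i\le1/2$ for all $i,j$. Set $r_k=r$ for $k<n$ and $r_n=\vartheta_n/(1+\vartheta_{n+1})$, and let
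$$A_k=1+\vartheta_k-r_k\vartheta_{k+1},\qquad B_k=\vartheta_k-r_k(1+\vartheta_{k+1}).$$
Then $1\le A_k\le1+\vartheta_k$ for all $k$, $\vartheta_k/2\le B_k\le\vartheta_k$ for $k<n$, and $B_n=0$. Define
$$s_{k+1}=-\frac{rQ_k}{P_{k+1}}s_k,\qquad E_{k+1}=\frac{rB_k}{A_{k+1}}E_k,\qquad m_k=\frac{E_k}{V_ks_k^2},$$
with $E_0>0$ chosen so that the total mass is one.

We have $\kappa\le E_{k+1}/E_k\le1/2$ for some $\kappa>0$ depending only on $a_1,a_2$. Together with property 1, this gives (4.1). If $e=-1$ and $M_0$ is large, then
$$\frac{m_{k+1}V_{k+1}}{m_kV_k}\ge\frac{\kappa}{(C\rho)^{2}}\ge2,$$
and hence $m_n\ge1/C_M$.

*Step 2: market clearing at first order.* Let $u^k\in\mathbb R^2$ have incoming component $P_ks_k$ and outgoing component $-r_kQ_ks_k$. By the definition of $s_{k+1}$, the vectors $u^k$ and $u^{k+1}$ agree in the good carried by link $k$. By (2.2), the incoming and outgoing components of $m_kH(z^k)u^k$ are respectively
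$$\frac{\vartheta_kA_kE_k}{P_ks_k}\qquad\text{and}\qquad\Phi_k:=\frac{\vartheta_{k+1}B_kE_k}{Q_ks_k}.$$
The recursions show that the incoming component equals $-\Phi_{k-1}$ for $k\ge1$. Also $\Phi_n=0$. In particular, $|\Phi_k|$ and, for $k\geq1$, $|\Phi_{k-1}|$ are at most $C_Mm_k|s_k|$.

*Step 3: two exact equilibria.* For $\sigma\in\{0,1\}$, define prices, consumptions, and net shipments from city $k$ to city $k+1$ by
$$z^{k,\sigma}=z^k+\sigma\tau u^k,\qquad b^{k,\sigma}=D(z^{k,\sigma}),\qquad F_k^\sigma=\tau(\sigma\Phi_k-e|\Phi_k|),$$
with $F_{-1}^\sigma=0$. Note that $F^\sigma_n=0$. Define the endowments by market clearing:
$$\alpha^\sigma_{i(k)}(x_k)=b^{k,\sigma}_{i(k)}-\frac{F^\sigma_{k-1}}{m_k},\qquad\alpha^\sigma_{i(k+1)}(x_k)=b^{k,\sigma}_{i(k+1)}+\frac{F^\sigma_k}{m_k}.$$
The restriction on $\tau$ ensures that $z^{k,\sigma}\in[\rho/3,4d]^2$ and $\alpha^\sigma\in\mathcal A_M$. The price gaps on the links do not depend on $\sigma$, and the other gaps stay below the cost by property 3. So both price systems are arbitrage-free.

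Since $eF_k^\sigma\le0$, every shipment goes from the cheap end of its link to the dear end, and its cost equals the price gap. Apply Lemma 2.1 to the plans that make these shipments and leave everything else in place. The right-hand side vanishes, so $S(\alpha^\sigma)(x_k)=b^{k,\sigma}$.

Finally,
$$b^{k,1}-b^{k,0}=-\tau H(z^k)u^k+R_k,\qquad|R_k|\le C_M\tau^2s_k^2 .$$
By Step 2, the changes in shipments cancel all first-order terms of $\alpha^1-\alpha^0$, except for the incoming good at city $0$. This is the first inequality in (4.2). The second follows from the strong convexity of $V$ on $Z$ and from $|u^n|\ge P_n|s_n|$. □

By (4.1), we have $|s_n|^e\ge(C\rho)^{-n}$, and $\log(1/(C\rho))$ is comparable to $\log M$ for $M\ge M_0$. We can therefore fix $k_2\ge\log M_0$, depending only on $a_1,a_2,\lambda,p$, such that for every $\omega\in[0,1]$,
$$|\omega-\tfrac12|\ge\frac{k_2}{\log M}\ \text{ and }\ e=\operatorname{sign}(\tfrac12-\omega)\quad\Longrightarrow\quad\kappa^n|s_n|^{1-2\omega}\ge2^n.\tag{4.3}$$
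The hypothesis of (4.3) itself forces $M\ge M_0$. When it holds with $\omega=1/q$, (4.1) gives
$$|s_n|\,(m_n/m_0)^{1/q}\ge2^n/C_M.\tag{4.4}$$
Letting $\tau\to0$ in (4.2), we conclude that the $L^q$ Lipschitz constant of $S$ on this network of $n+1$ cities is at least $2^n/C_M$.

### 4.2 Concave costs on the interval

The networks above vary with $n$ and have very unequal populations. For $p<1$, all of them can be reproduced inside the uniformly populated interval. Strict subadditivity of the cost keeps the rest of the population from damping the shock.

**Proposition 4.3.** *Let $X=[0,1]$, let $m$ be Lebesgue measure, and let $p<1$. If $q\in[1,\infty]$ and $|1/q-1/2|\ge k_2/\log M$, then $S$ is not Lipschitz on $\mathcal A_M$ for the $L^q$ norm.*

*Proof.* Fix $n$, and take the chain on the line with $e=\operatorname{sign}(1/2-1/q)$. We keep the notation of the previous proof and let $\tau\to0$. The symbols $O$ and $o$, and the constants $C_2,C_3$, may depend on $n$ and $M$.

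Put $\ell=\tau^{(1+1/p)/2}$, so that
$$\ell=o(\tau),\qquad\tau^{1/p}=o(\ell).\tag{4.5}$$
Let $Y_k$ be the closed interval of length $\ell m_k$ centred at $x_k$, and let $Y=\bigcup_kY_k$. For small $\tau$, these intervals are disjoint and contained in $X$.

*Step 1: prices.* Set $\zeta^\sigma=(1-C_2\ell)z^{k,\sigma}$ on $Y_k$. For $C_2$ large, we have $h(|x-y|)\ge(1-C_2\ell)h(|x_j-x_k|)$ on $Y_j\times Y_k$. So $\zeta^\sigma$ is arbitrage-free on $Y$. Also $|\zeta^1-\zeta^0|\le C_3\tau$.

Using McShane's extension formulas [10], define on $X$
$$\psi_i(y)=\min_{x\in Y,\ \sigma\in\{0,1\}}\{\zeta_i^\sigma(x)+h(|x-y|)\},$$
$$\chi_i^\sigma(y)=\max_{x\in Y}\{\zeta_i^\sigma(x)-h(|x-y|)\},\qquad\psi_i^\sigma=\max(\psi_i,\chi_i^\sigma).$$
Since $h(|x-y|)$ is a distance, $\psi^\sigma$ is arbitrage-free. Both $\psi$ and $\psi^\sigma$ take values in $Z$. On $Y$ we have $\chi^\sigma=\zeta^\sigma\ge\psi$, so $\psi^\sigma=\zeta^\sigma$ there.

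Let $t$ and $t'$ be the distances from $y$ to points achieving $\chi_i^\sigma(y)$ and $\psi_i(y)$. Then
$$\chi_i^\sigma(y)-\psi_i(y)\le C_3\tau-\big(h(t)+h(t')-h(t+t')\big).$$
The bracket is nonnegative and nondecreasing in both $t$ and $t'$. Define $w$ by $(2-2^p)h(w)=C_3\tau$, so that $w=O(\tau^{1/p})$. We conclude that $0\le\psi_i^\sigma-\psi_i\le C_3\tau$ everywhere, and that $\psi^\sigma=\psi$ at distance at least $w$ from $Y$.

*Step 2: endowments and approximate optima.* On $Y_k$, set $\hat\alpha^\sigma=\alpha^\sigma(x_k)$ and $\hat b^\sigma=b^{k,\sigma}$. Outside $Y$, set $\hat\alpha^\sigma=\hat b^\sigma=D(\psi)$. Then $\hat\alpha^\sigma\in\mathcal A_M$.

We transport $\hat\alpha^\sigma$ to $\hat b^\sigma$ as follows. For each link $k$, move the mass $\ell|F_k^\sigma|=O(\ell\tau)$ uniformly from the exporting interval to the importing one. Leave everything else in place. On the pairs of points used by these shipments, the cost exceeds the gap in $\psi^\sigma$ by $O(\ell)$.

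The gap $G(\psi^\sigma,\hat b^\sigma)$ is $O(\ell^2)$ on $Y$, which has measure $\ell$. Outside $Y$, it is $O(\tau^2)$ on a set of measure $O(w)$, and it vanishes elsewhere. Lemmas 2.1 and 3.1, together with (4.5), give
$$\|S(\hat\alpha^\sigma)-D(\psi^\sigma)\|_2^2=O(\ell^3+w\tau^2+\ell^2\tau)=o(\ell\tau^2).$$

*Step 3: conclusion.* By the Cauchy-Schwarz inequality, the average of $S(\hat\alpha^\sigma)$ over $Y_n$ is $b^{n,\sigma}+o(\tau)$. So (4.2) and Jensen's inequality yield
$$\|S(\hat\alpha^1)-S(\hat\alpha^0)\|_q\ge\tau(\ell m_n)^{1/q}\big(|s_n|/C_M-o(1)\big).$$
The two endowments agree outside $Y$, so (4.2) also gives
$$\|\hat\alpha^1-\hat\alpha^0\|_q\le\tau\ell^{1/q}\big(C_Mm_0^{1/q}+o(1)\big).$$
Letting $\tau\to0$ and using (4.4), we find that the Lipschitz constant of $S$ is at least $2^n/C_M$. Since $n$ is arbitrary, it is infinite. □

### 4.3 The sharp statements

Propositions 3.3, 3.5 and 4.3 together prove our main result.

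**Theorem 4.4.** *Let $X=[0,1]$ carry Lebesgue measure. Let $U(\beta)=\beta_1^{a_1}\beta_2^{a_2}$ with $a_i>0$ and $a_1+a_2<1$, and let both costs be $\lambda|x-y|^p/p$ with $\lambda,p>0$. Let $q\in[1,\infty]$ and $M\geq 2$.*

1. *If $p\ge1$, then $S$ is Lipschitz on $\mathcal A_M$ for the $L^q$ norm.*
2. *If $p<1$, there are $k_1,k_2>0$, depending only on $a_1,a_2,\lambda,p$, such that $S$ is Lipschitz on $\mathcal A_M$ for the $L^q$ norm when $|1/q-1/2|\le k_1/\log M$, and is not when $|1/q-1/2|\ge k_2/\log M$.*

*In particular, $S$ is $L^q$-Lipschitz on every $\mathcal A_M$ if and only if $p\ge1$ or $q=2$.*

On planar networks, convexity of the cost no longer helps, and we can measure how much of the $L^1$ estimate remains.

**Theorem 4.5.** *Take the utility and costs of Theorem 4.4, with any $p>0$. Let $\omega(M)$ be the supremum of the exponents $\omega\in(0,1]$ for which*
$$\|S(\alpha)-S(\tilde\alpha)\|_1\le \Lambda\|\alpha-\tilde\alpha\|_1^{\omega}$$
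*holds with one constant $\Lambda$ for all finite sets $X\subset[0,1]^2$, all probability measures $m$ with support $X$, and all $\alpha,\tilde\alpha\in\mathcal A_M$. There are $k_1,k_2>0$, depending only on $a_1,a_2,\lambda,p$, such that for all $M\geq2$,*
$$\frac12+\frac{k_1}{\log M}\le\omega(M)\le\frac12+\frac{k_2}{\log M}.$$

*Proof.* Proposition 3.3 with $L=h(\sqrt2)$ and $1/q=1/2+k_1/\log M$ gives
$$\|S(\alpha)-S(\tilde\alpha)\|_1\le C_M\|\alpha-\tilde\alpha\|_q\le C_M\|\alpha-\tilde\alpha\|_1^{1/q},$$
which is the lower bound.

Now let $1/2+k_2/\log M\le\omega\le1$, and take the planar chain with $e=-1$. Then $\max_k|s_k|=1$, so we may choose $\tau=n^{-K}/C_M\le1$ in Lemma 4.2. Since $m_n\ge1/C_M$, (4.1) and (4.2) give
$$\|S(\alpha^1)-S(\alpha^0)\|_1\ge\frac{\tau|s_n|}{C_M},\qquad\|\alpha^1-\alpha^0\|_1\le C_M\tau m_0\le C_M\tau\kappa^{-n}s_n^2 .$$
By (4.3), any admissible constant would satisfy
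$$\Lambda\ge\frac{\tau\kappa^n|s_n|^{1-2\omega}}{C_M}\ge\frac{2^n}{C_Mn^{K}}$$
for all $n$, which is impossible. □

## 5 A consequence for the algorithm

On a network, the algorithm of [1, section 5.1] computes the minimizer $\varphi^\varepsilon$ of
$$\sum_ym(y)V(\varphi(y))+\varepsilon\sum_{i,x}m(x)\alpha_i(x)\log\sum_y\exp\frac{\varphi_i(y)-c_i(x,y)}\varepsilon.\tag{5.1}$$
This minimizer is the zero of the market-clearing residual $\mathcal R(\varphi)=\mathcal K_\varphi\alpha-D(\varphi)$, where
$$(\mathcal K_\varphi\alpha)_i(y)=\frac1{m(y)}\sum_xm(x)\alpha_i(x)\,\frac{\exp\big((\varphi_i(y)-c_i(x,y))/\varepsilon\big)}{\sum_{y'}\exp\big((\varphi_i(y')-c_i(x,y'))/\varepsilon\big)} .$$
In [1], convergence is monitored through a quadratic norm of the residual. Among the $L^q(m)$ norms, only the quadratic one controls the error uniformly over weighted networks, regularization parameters and price ranges.

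**Proposition 5.1.** *Take the utility and costs of Theorem 4.4, and let $q\in[1,\infty]$. The following statement is true if and only if $q=2$. For every $M\geq 2$ and every compact box $Z'\subset(0,\infty)^2$, there is a constant $\Lambda$ such that*
$$\|\varphi-\varphi^\varepsilon\|_q\le \Lambda\|\mathcal R(\varphi)\|_q$$
*for all networks in $[0,1]^2$, all $\alpha\in\mathcal A_M$ and all $\varepsilon>0$, whenever $\varphi$ and $\varphi^\varepsilon$ take values in $Z'$.*

*Proof.* The residual is the $L^2(m)$ gradient of (5.1). Since $V$ is strongly convex on $Z'$ and the second term of (5.1) is convex, the statement holds for $q=2$.

Let $q\ne2$, and choose $M$ with $|1/q-1/2|\ge k_2/\log M$. Take $Z'=Z$, and suppose that the estimate holds. Consider the planar chain with $e=\operatorname{sign}(1/2-1/q)$. Let $\alpha^0,\alpha^1$ be the endowments of Lemma 4.2, with prices $\varphi^0,\varphi^1$, and let $\varphi^{0,\varepsilon},\varphi^{1,\varepsilon}$ be the corresponding minimizers of (5.1).

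As $\varepsilon\to0$, the soft maxima in (5.1) converge uniformly to maxima. The limit is the dual functional of [1], which is lower semicontinuous, coercive and strictly convex on its domain. Its minimizer is $\varphi^\sigma$, because $D(\varphi^\sigma)=S(\alpha^\sigma)$ and $D$ is injective. Hence $\varphi^{\sigma,\varepsilon}\to\varphi^\sigma$, and these prices lie in $Z$ for small $\varepsilon$.

For the endowment $\alpha^0$, the residual at $\varphi=\varphi^{1,\varepsilon}$ is $\mathcal K_\varphi(\alpha^0-\alpha^1)$. Each component of $\mathcal K_\varphi$ is a positive linear operator that preserves integrals. It maps $\alpha_i^1\ge1/M$ to $D_i(\varphi)\le M$. Its norm is therefore at most $M^2$ on $L^1$ and on $L^\infty$, and so on $L^q$ by interpolation. Letting $\varepsilon\to0$, we obtain
$$\|S(\alpha^1)-S(\alpha^0)\|_q\le C_M\|\varphi^1-\varphi^0\|_q\le C_M\Lambda\|\alpha^1-\alpha^0\|_q .$$
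For large $n$ and small $\tau$, this contradicts (4.2) and (4.4). □
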